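# ONE FIXED POINT SUFFICES FOR ASYMPTOTICALLY NONEXPANSIVE MAPPINGS IN BANACH SPACES WITH A UNIFORMLY GÂTEAUX DIFFERENTIABLE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a Banach space with a uniformly Gâteaux differentiable norm, $D$ a locally weakly compact closed convex subset of $E$, and $T:D\to D$ an asymptotically nonexpansive mapping. We prove that if $T$ has one fixed point, then it has a fixed point in every nonempty closed convex invariant subset of $D$, and its fixed point set is a sunny nonexpansive retract of $D$. No rotundity, normal structure or fixed point property is assumed. The cause is a rigidity theorem, valid whenever the orbits are bounded; for nonexpansive $T$ it says that all minimal invariant closed convex sets have the same diameter. In this setting, and once a fixed point exists, the fixed point property can be deleted from the theorem of Reich and Takahashi–Ueda, and the sequences of Halpern type with Cesàro means converge strongly under conditions on their parameters alone.

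*2020 Mathematics Subject Classification.* 47H09, 47H10, 47H20, 47J26.

*Key words and phrases.* Asymptotically nonexpansive mapping, minimal invariant set, sunny nonexpansive retraction, sequences of Halpern type.

---

In all that follows, $E$ is a real Banach space with dual $E^*$, $D$ is a nonempty closed convex subset of $E$, and
$$J(x)=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}$$
is the normalized duality mapping. We write $F(T)$ for the fixed point set of a mapping $T$.

**Definition 1.** (1) A mapping $T:D\to D$ is *asymptotically nonexpansive* ([10]) if there are numbers $k_n\ge1$ with $k_0=1$ and $k_n\to1$ such that $\|T^nx-T^ny\|\le k_n\|x-y\|$ for all $x,y\in D$ and $n\ge0$. It is *nonexpansive* if one can take all $k_n=1$.

(2) Let $S$ be a semigroup and $\mu$ a left invariant mean on $\ell_\infty(S)$. We write $\mu_s f(s)$ for $\mu(f)$. A family $\{T_s\}_{s\in S}$ of self-mappings of $D$ is a *$\mu$-asymptotically nonexpansive semigroup* if $T_sT_{s'}=T_{ss'}$ and
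$$\|T_sx-T_sy\|\le k_s\|x-y\|,\quad \forall x,y\in D,$$
where $k_s\ge1$, $\sup_sk_s<\infty$ and $\mu_sk_s=1$.

The powers of an asymptotically nonexpansive mapping form such a semigroup for every Banach limit $\mu$.

**Definition 2.** (1) The norm of $E$ is *uniformly Gâteaux differentiable* if, for each $v\in E$, the quotient $(\|a+tv\|-\|a\|)/t$ converges as $t\to0$, uniformly for $\|a\|=1$.

(2) The set $D$ is *locally weakly compact* if its bounded closed convex subsets are weakly compact. This holds if $D$ is weakly compact or $E$ is reflexive.

(3) A retraction $Q$ of $D$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ whenever $t\ge0$ and $Qx+t(x-Qx)\in D$.

We use the following standard fact (see [5, Proposition 3], [7]).

**Proposition 3.** *If the norm of $E$ is uniformly Gâteaux differentiable, then $J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets.*

Since $2J$ is the subdifferential of $\|\cdot\|^2$, we have
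$$\|a\|^2+2\langle b,Ja\rangle\le\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle. \tag{1}$$
Hence Proposition 3 gives, for each fixed $v\in E$,
$$\|a+tv\|^2=\|a\|^2+2t\langle v,Ja\rangle+o(t)\quad(t\to0),\ \text{uniformly for $a$ in bounded sets.} \tag{2}$$

For a nonexpansive $T:D\to D$ and $x\in D$, let $z_t$ be the solution of
$$z_t=tx+(1-t)Tz_t,\quad 0<t<1. \tag{3}$$
In [2], Browder showed that $z_t$ converges strongly as $t\to0$ when $E$ is a Hilbert space and $F(T)\neq\emptyset$. In [12], Halpern introduced the explicit version of (3), with parameters $\alpha_n\in[0,1]$ subject, among other conditions, to
$$\alpha_n\to0, \tag{C1}$$
$$\sum_{n=0}^\infty\alpha_n=\infty. \tag{C2}$$

For an asymptotically nonexpansive $T$, put
$$A_n=\frac1{n+1}\sum_{j=0}^nT^j,\qquad e_n=\frac1{n+1}\sum_{j=0}^nk_j .$$
In [5], Chang, Cho and Zhou studied the sequence of Halpern type
$$\begin{cases}x_0\in D,\\ x_{n+1}=\alpha_nx+(1-\alpha_n)A_ny_n,\\ y_n=\beta_nx_n+(1-\beta_n)A_nx_n,\quad\forall n\ge0,\end{cases} \tag{4}$$
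with $\alpha_n,\beta_n\in[0,1]$, together with the implicit sequence
$$z_n=\alpha_nx+(1-\alpha_n)T^nz_n. \tag{5}$$

The results closest to ours are as follows. In each of them the norm is uniformly Gâteaux differentiable.

(I) Reich [16] and Takahashi and Ueda [21] proved the convergence of (3) when $F(T)\ne\emptyset$, $E$ is reflexive, and its weakly compact convex sets have the fixed point property for nonexpansive mappings. Shioji and Takahashi [18] deduced from the convergence of (3) that of Halpern's iteration with Wittmann's parameters [23].

(II) For $\beta_n\equiv1$, the sequence (4) comes from Shimizu and Takahashi [17], who worked in Hilbert spaces. Shioji and Takahashi [19], [20] proved the convergence of this sequence and of its implicit version for asymptotically nonexpansive mappings in uniformly convex spaces. Uniform convexity makes the means $A_ny$ approximate fixed points (cf. Bruck [4]).

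(III) Assuming $\|z_n-Tz_n\|\to0$, Lim and Xu [13] proved the convergence of (5) in uniformly smooth spaces, and Chidume, Li and Udomene [6] in spaces with uniform normal structure.

(IV) The theorems of [5] need no further geometry. Instead they assume that the implicit approximants converge to a fixed point and that $\|x_n-Tx_n\|\to0$. Remark 10 of [5] asserts that weak compactness of $D$ suffices for the convergence of (3). It refers to [16] and [21], where the fixed point property is assumed as well.

The central difficulty is to find a fixed point inside a prescribed invariant convex set. For nonexpansive mappings, Bruck [3] isolated this as the conditional fixed point property; see [8] for the asymptotically nonexpansive case. It has been obtained from rotundity of the norm or from an existence theorem. The recent existence theorem [15] supplies it for nonexpansive mappings in reflexive spaces. That theorem does not cover asymptotically nonexpansive mappings or weakly compact sets in general spaces, and for the latter the property can fail (Remark 17).

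Our aim is to show that uniform Gâteaux differentiability itself forces this property on locally weakly compact sets. When the orbits are bounded, all minimal sets have the same radius (Theorem 9). One fixed point therefore collapses every minimal set to a point (Theorem 10). This yields the convergence of (4) without the two assumptions in (IV) (Theorem 13) and proves the assertion of [5, Remark 10] (Theorem 15). These results do not come from a hidden existence theorem, because the weak fixed point property can fail under such a norm (Example 16).

The proofs rest on the following lemmas.

**Lemma 4.** ([9]) *Let $M$ be a complete metric space, $\Phi:M\to[0,\infty)$ continuous, $p\in M$ and $\eta>0$. Then there is $y\in M$ with $\Phi(y)\le\Phi(p)$ and $\Phi(y')\ge\Phi(y)-\eta\,d(y,y')$ for all $y'\in M$.*

**Lemma 5.** ([14]) *Let $a_n,b_n,c_n\ge0$ and $\lambda_n\in[0,1]$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+b_n+c_n$. If $\sum\lambda_n=\infty$, $b_n=o(\lambda_n)$ and $\sum c_n<\infty$, then $a_n\to0$.*

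From here to the end of Theorem 10, we assume:

**(H)** The norm of $E$ is uniformly Gâteaux differentiable, $D$ is locally weakly compact, and $\{T_s\}$ is a $\mu$-asymptotically nonexpansive semigroup on $D$ with bounded orbits.

Let $F=\bigcap_sF(T_s)$. If one orbit is bounded, in particular if $F\ne\emptyset$, then all orbits are bounded. Also $\mu_sk_s^2=1$, since $0\le k_s^2-1\le(1+\sup_{s'}k_{s'})(k_s-1)$.

The closed convex hull of the orbit of $x\in D$ is weakly compact. So it contains a unique point $Bx$ with
$$\langle Bx,f\rangle=\mu_s\langle T_sx,f\rangle,\quad\forall f\in E^*.$$
The mapping $B:D\to D$ is nonexpansive, since $\mu_sk_s=1$, and $F\subset F(B)$. If $g:E\to\mathbb R$ is convex and bounded on bounded sets, a subgradient of $g$ at $Bx$ gives Jensen's inequality
$$g(Bx)\le\mu_s\,g(T_sx). \tag{6}$$

A *$B$-set* is a nonempty closed convex set $K\subset D$ with $BK\subset K$. Every nonempty closed convex subset of $D$ that is invariant under all $T_s$ is a $B$-set. We call $g:E\to[0,\infty)$ *admissible* if it is convex, is bounded on bounded sets, and satisfies $g(Bw)\le g(w)$ for all $w\in D$. Finally, put
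$$\varphi_y(w)=\mu_s\|T_sy-w\|^2,\qquad r(y)=\varphi_y(y),\qquad y\in D,\ w\in E.$$

**Lemma 6.** (a) *A convex function $g:E\to[0,\infty)$, bounded on bounded sets, is admissible if*
$$g(T_sw)\le k_s^2\,g(w),\quad\forall s\in S,\ w\in D. \tag{7}$$
*Each $\varphi_y$ satisfies (7). For each $B$-set $K$, the function $\operatorname{dist}(\cdot,K)$ is admissible.*

(b) *For all $x,y\in D$,*
$$\varphi_x(By)\le\mu_s\varphi_y(T_sx)\le\varphi_y(x). \tag{8}$$

(c) *We have $\varphi_y(w)\ge\|w-By\|^2$, and $r$ is continuous on $D$.*

*Proof.* (a) The first assertion follows from (6) and $\mu_sk_s^2=1$. By left invariance,
$$\varphi_y(T_sw)=\mu_{s'}\|T_sT_{s'}y-T_sw\|^2\le k_s^2\varphi_y(w).$$
The last assertion holds because $B$ is nonexpansive and $BK\subset K$.

(b) For fixed $s$, (6) gives $\|T_sx-By\|^2\le\varphi_y(T_sx)$. Apply $\mu_s$ and then use (7).

(c) The inequality is a case of (6). By Minkowski's inequality for $\mu$, the function $\varphi_y(w)^{1/2}$ is $1$-Lipschitz in each of $y$ and $w$. □

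Let $M$ be the union of all $B$-sets that are minimal under inclusion.

**Lemma 7.** (a) *Every $B$-set contains a minimal one. Minimal $B$-sets are weakly compact, and each admissible function is constant on each of them.*

(b) *For every $x\in D$ there is a minimal $B$-set $L_x$ such that*
$$g(w)\le g(x)\quad\text{for all $w\in L_x$ and all admissible $g$,} \tag{9}$$
$$\operatorname{dist}(y,L_x)\le\|y-x\|\quad\text{for all }y\in M. \tag{10}$$

(c) *The set $M$ is closed.*

*Proof.* (a) Let $K$ be a $B$-set, $w\in K$, and $g$ admissible. Then $K\cap\{g\le g(w)\}$ is a $B$-set. For $g=\varphi_w$ it is bounded by Lemma 6(c), hence weakly compact, and Zorn's lemma gives a minimal $B$-set inside it. If $K$ is minimal, then $K\cap\{g\le g(w)\}=K$ for all $w\in K$ and all admissible $g$. This proves (a).

(b) Let $L_x$ be a minimal $B$-set inside the smallest $B$-set containing $x$. The latter lies in $\{g\le g(x)\}$, which gives (9).

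Let $y$ belong to a minimal $B$-set $L$, and take $w\in L_x$. By (9),
$$\operatorname{dist}(w,L)\le\operatorname{dist}(x,L)\le\|x-y\|.$$
The function $\operatorname{dist}(\cdot,L_x)$ is constant on $L$, and its value there is at most $\inf_{y'\in L}\|y'-w\|=\operatorname{dist}(w,L)$. This proves (10).

(c) If $y_i\in M$ and $y_i\to x$, then $\operatorname{dist}(y_i,L_x)\to0$ by (10). Hence $x\in L_x\subset M$. □

The next lemma is where smoothness enters. It says that a point of a minimal set is a center of its own orbit relative to the whole space.

**Lemma 8.** *Let $y\in M$. Then $r(y)=\min_E\varphi_y$ and, for each $v\in E$,*
$$\varphi_y(y+tv)=r(y)+o(t)\quad(t\to0). \tag{11}$$

*Proof.* Put $w=By$. The points $y$ and $w$ lie in the same minimal $B$-set, so $\varphi_y(w)=\varphi_y(y)$. Fix $v\in E$ and define
$$h(t)=\mu_s\varphi_y(T_sy+tv)=\mu_s\mu_{s'}\|T_sy-T_{s'}y+tv\|^2 .$$
We apply (6) in two ways. In the variable $s$ it gives
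$$h(t)\ge\varphi_y(w+tv).$$
In the variable $s'$, for each fixed $s$, it gives
$$h(-t)\ge\mu_s\|T_sy-w-tv\|^2=\varphi_y(w+tv).$$
By (8), $h(0)\le\varphi_y(y)=\varphi_y(w)$. The differences $T_sy-T_{s'}y$ form a bounded set, so (2) gives $h(t)+h(-t)=2h(0)+o(t)$. Therefore
$$\varphi_y(w+tv)\le\tfrac12\big(h(t)+h(-t)\big)\le\varphi_y(w)+o(t)$$
for both signs of $t$. By convexity, for $t>0$,
$$\varphi_y(w+v)-\varphi_y(w)\ge-\frac{\varphi_y(w-tv)-\varphi_y(w)}t\ge-o(1).$$
Thus $w$ minimizes $\varphi_y$ over $E$, and hence so does $y$.

Finally, (2) gives $\varphi_y(y+tv)+\varphi_y(y-tv)=2r(y)+o(t)$. Both terms on the left are at least $r(y)$, so (11) follows. □

We come to the main results.

**Theorem 9.** *Under* (H)*, the function $r$ is constant on the union $M$ of all minimal $B$-sets.*

*Proof.* By Lemma 8 and (8),
$$r(y')\le\varphi_{y'}(By)\le\varphi_y(y'),\quad\forall y,y'\in M. \tag{12}$$
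If $y$ and $y'$ lie in the same minimal $B$-set, the right side equals $r(y)$. By symmetry, $r$ has a constant value $r_K$ on each minimal $B$-set $K$.

Fix such a set $K$, a point $p\in M$ and $\eta>0$. Apply Lemma 4 on the complete space $M$ to
$$\Phi(y)=r(y)+2\eta\operatorname{dist}(y,K).$$
We obtain $y\in M$ with $\Phi(y)\le\Phi(p)$ and
$$\Phi(y')\ge\Phi(y)-\eta\|y'-y\|,\quad\forall y'\in M. \tag{13}$$

Suppose that $\delta=\operatorname{dist}(y,K)>0$. By weak compactness there is $q\in K$ with $\|q-y\|=\delta$. For $0<t<1$, put $x=y+t(q-y)\in D$. By (10) and the weak compactness of $L_x$, there is $y'\in L_x$ with
$$\|y'-y\|\le t\delta.$$
Apply (9) to $\operatorname{dist}(\cdot,K)$ and to $\varphi_y$. Together with (12) and (11), this gives
$$\operatorname{dist}(y',K)\le\operatorname{dist}(x,K)\le(1-t)\delta,$$
$$r(y')\le\varphi_y(y')\le\varphi_y(y+t(q-y))=r(y)+o(t).$$
Here $y$ and the direction $q-y$ do not depend on $t$. Substituting in (13), we get
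$$-\eta t\delta\le\Phi(y')-\Phi(y)\le-2\eta t\delta+o(t),$$
which is false for small $t$.

Hence $y\in K$, and so
$$r_K=\Phi(y)\le r(p)+2\eta\operatorname{dist}(p,K).$$
Letting $\eta\to0$ gives $r_K\le r(p)$. Since $K$ and $p\in M$ were arbitrary, $r$ is constant on $M$. □

**Theorem 10.** *Assume* (H) *and $F\ne\emptyset$. Then the following hold.*

(a) *$F=F(B)=M$, and every $B$-set meets $F$. In particular, every nonempty closed convex subset of $D$ invariant under $\{T_s\}$ contains a common fixed point.*

(b) *For each $x\in D$ there is a unique point $Qx\in F$ such that*
$$\langle x-Qx,J(p-Qx)\rangle\le0,\quad\forall p\in F. \tag{14}$$
*The mapping $Q$ is a sunny nonexpansive retraction of $D$ onto $F$, and $g(Qx)\le g(x)$ for every admissible $g$.*

*Proof.* (a) Each fixed point of $B$ forms a minimal $B$-set, so $F\subset F(B)\subset M$. Since $r=0$ on $F\neq\emptyset$, Theorem 9 gives $r=0$ on $M$. For $y\in M$ and $s\in S$, Minkowski's inequality and (7) give
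$$\|T_sy-y\|\le\varphi_y(T_sy)^{1/2}+\varphi_y(y)^{1/2}\le(k_s+1)\,r(y)^{1/2}=0.$$
So $M\subset F$. Lemma 7(a) completes the proof of (a).

(b) With (a) in hand, we can apply the argument of [16] and [21] to $B$. If $z$ and $z'$ both satisfy (14) in place of $Qx$, then adding the two inequalities gives $\|z-z'\|^2\le0$. This proves uniqueness.

For $0<t<1$, let $u_t=tx+(1-t)Bu_t$. If $p\in F$, then $\|u_t-p\|\le\|x-p\|$ and
$$\|u_t-p\|^2\le\langle x-p,J(u_t-p)\rangle. \tag{15}$$
In particular, $\|u_t-Bu_t\|\to0$ as $t\to0$.

Let $t_i\to0$, let $\mathcal U$ be a free ultrafilter, and put $g(w)=\lim_{\mathcal U}\|u_{t_i}-w\|^2$. This function is admissible and has bounded sublevel sets. So its minimizers over $D$ form a $B$-set, which contains some $z\in F$ by (a). From $g(z)\le g(z+\varepsilon(x-z))$ for $0<\varepsilon<1$ and (2), we get
$$\lim_{\mathcal U}\langle x-z,J(u_{t_i}-z)\rangle\le0.$$
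By (15), a subsequence of $\{u_{t_i}\}$ converges strongly to $z$. Passing to the limit in (15) for an arbitrary $p\in F$ shows that $z$ satisfies (14). By uniqueness, $u_t\to Qx$ as $t\to0$.

Each mapping $x\mapsto u_t$ is nonexpansive and fixes the points of $F$, so $Q$ is a nonexpansive retraction onto $F$. It is sunny by the uniqueness in (14). For admissible $g$, we have $g(u_t)\le tg(x)+(1-t)g(u_t)$. Hence $g(u_t)\le g(x)$, and so $g(Qx)\le g(x)$. □

We now specialize to the powers of one mapping. By (14), the retraction $Q$ does not depend on the Banach limit.

**Theorem 11.** *Let the norm of $E$ be uniformly Gâteaux differentiable, $D$ locally weakly compact, and $T:D\to D$ asymptotically nonexpansive with $F(T)\ne\emptyset$. Then every nonempty closed convex $T$-invariant subset of $D$ meets $F(T)$, and there is a sunny nonexpansive retraction $Q$ of $D$ onto $F(T)$. Moreover:*

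(a) *A point $y\in D$ is fixed if and only if it is a weak cluster point of $\{A_ny\}$.*

(b) *For $x\in D$, $z=Qx$ and every bounded sequence $\{y_n\}$ in $D$,*
$$\limsup_{n\to\infty}\frac1{n+1}\sum_{j=0}^n\langle x-z,J(T^jy_n-z)\rangle\le0. \tag{16}$$
*If also $\|y_n-Ty_n\|\to0$, then*
$$\limsup_{n\to\infty}\langle x-z,J(y_n-z)\rangle\le0. \tag{17}$$

*Proof.* The first assertions are cases of Theorem 10.

(a) Necessity is clear. Suppose that $A_ny\to y$ weakly along a free ultrafilter. The limit of Cesàro averages along this ultrafilter is a Banach limit, and for it $By=y$. By Theorem 10(a), $Ty=y$.

(b) Choose a free ultrafilter $\mathcal U$ along which the averages in (16) tend to their upper limit $\ell$. Put
$$g(w)=\lim_{\mathcal U}\frac1{n+1}\sum_{j=0}^n\|T^jy_n-w\|^2 .$$
The points $T^jy_n$ form a bounded set, so replacing $j$ by $j+m$ does not change this limit. Hence $g(T^mw)\le k_m^2g(w)$ for $w\in D$, and $g$ is admissible by Lemma 6.

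Since $Q$ is sunny, $Q(z+t(x-z))=z$ for $0<t<1$. Theorem 10(b) and (2) now give
$$g(z)\le g(z+t(x-z))=g(z)-2t\ell+o(t).$$
Thus $\ell\le0$.

For (17), note that $\|y_n-T^my_n\|\to0$ for each $m$. The same argument then applies to $g(w)=\lim_{\mathcal U}\|y_n-w\|^2$. □

**Corollary 12.** *Let $E$ and $D$ be as in Theorem 11. If an asymptotically nonexpansive mapping $T:D\to D$ has a periodic point, then it has a fixed point.*

*Proof.* Let $F(T^N)\ne\emptyset$. Then all orbits are bounded. Call a nonempty closed convex set $K\subset D$ *stable* if it contains all weak cluster points of $\{T^nw\}$ for each $w\in K$.

For a periodic orbit $O$, put $\rho_O(w)=\max_{y\in O}\|w-y\|$. Since $T^mO=O$, we have $\rho_O(T^mw)\le k_m\rho_O(w)$. So the nonempty sublevel sets of $\rho_O$ in $D$ are stable and weakly compact. Hence there is a minimal stable set $K$, and every $\rho_O$ is constant on $K$.

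Let $B$ be the mapping associated with the powers of $T^N$. The point $Bw$ lies in the closed convex hull of the weak cluster points of $\{T^nw\}$, so $K$ is a $B$-set. By Theorem 10(a), $K$ contains a fixed point of $T^N$. Being stable, it contains the whole $T$-orbit $O$ of that point.

Let $d=\operatorname{diam}O$. The function $\rho_O$ equals $d$ at some point of $O$ and is at most $(1-1/|O|)d$ at the barycenter of $O$. Since it is constant on $K$, we get $d=0$. □

Next we treat the sequences of Halpern type. We apply (1) to each term $T^jy_n$ before averaging, so the means $A_ny_n$ need not be approximate fixed points.

**Theorem 13.** *Let $E$, $D$, $T$ and $Q$ be as in Theorem 11, and let $x\in D$. Let $\alpha_n,\beta_n\in[0,1]$ satisfy* (C1)*,* (C2) *and*
$$\sum_{n=0}^\infty\max\{(1-\alpha_n)\gamma_n^2-1,\,0\}<\infty,\qquad\gamma_n=e_n\big(\beta_n+(1-\beta_n)e_n\big). \tag{18}$$
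*Then the sequence $\{x_n\}$ defined by (4) converges strongly to $Qx$.*

*Proof.* Put $z=Qx$, and let $c_n$ be the $n$th term of the series in (18). From (4),
$$e_n\|y_n-z\|\le\gamma_n\|x_n-z\|. \tag{19}$$
Also
$$(1-\alpha_n)\gamma_n\le\big((1-\alpha_n)(1+c_n)\big)^{1/2}\le(1-\tfrac{\alpha_n}2)(1+\tfrac{c_n}2).$$
Therefore
$$\begin{aligned}\|x_{n+1}-z\|&\le\alpha_n\|x-z\|+(1-\alpha_n)\gamma_n\|x_n-z\|\\&\le(1+\tfrac{c_n}2)\max\{2\|x-z\|,\|x_n-z\|\}.\end{aligned}$$
Since $\sum c_n<\infty$, the sequences $\{x_n\}$ and $\{y_n\}$ are bounded.

Put $u_{n,j}=\alpha_n(x-z)+(1-\alpha_n)(T^jy_n-z)$. By (1),
$$\|u_{n,j}\|^2\le(1-\alpha_n)^2k_j^2\|y_n-z\|^2+2\alpha_n\langle x-z,Ju_{n,j}\rangle.$$
The triangle and Cauchy–Schwarz inequalities give
$$\begin{aligned}\|\alpha_nx+(1-\alpha_n)A_ny_n-z\|^2&\le\Big(\frac1{n+1}\sum_{j=0}^n\|u_{n,j}\|\Big)^2\le\frac{e_n}{n+1}\sum_{j=0}^n\frac{\|u_{n,j}\|^2}{k_j}\\&\le(1-\alpha_n)^2e_n^2\|y_n-z\|^2+2\alpha_n\tau_n,\end{aligned} \tag{20}$$
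where
$$\tau_n=\frac{e_n}{n+1}\sum_{j=0}^n\frac{\langle x-z,Ju_{n,j}\rangle}{k_j}.$$

By (C1), the difference $u_{n,j}-(T^jy_n-z)=\alpha_n(x-T^jy_n)$ tends to $0$ uniformly in $j$. Moreover, $e_n\to1$ and $\frac1{n+1}\sum_{j\le n}(1-1/k_j)\to0$. So Proposition 3 and (16) give
$$\limsup_{n\to\infty}\tau_n\le0. \tag{21}$$

Finally, (19) and (20) yield
$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+2\alpha_n\max\{\tau_n,0\}+c_n\sup_i\|x_i-z\|^2 .$$
By Lemma 5, $x_n\to z$. □

**Theorem 14.** *Let $E$, $D$, $T$ and $Q$ be as in Theorem 11, let $x\in D$, and let $\alpha_n\in(0,1)$ tend to $0$.*

(a) *If $\limsup_n(e_n-1)/\alpha_n<1$, then the equation $w_n=\alpha_nx+(1-\alpha_n)A_nw_n$ has a unique solution for large $n$, and $w_n\to Qx$.*

(b) *If $\limsup_n(k_n-1)/\alpha_n<1$, then (5) has a unique solution for large $n$. The sequence $\{z_n\}$ converges strongly to a fixed point if and only if $\|z_n-Tz_n\|\to0$, and then its limit is $Qx$.*

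*Proof.* Put $z=Qx$.

(a) There is $c>0$ with $1-(1-\alpha_n)e_n\ge c\alpha_n$ for large $n$. So $w_n$ exists by the contraction principle, and $c\|w_n-z\|\le\|x-z\|$. The derivation of (20) and (21) used only (C1) and the boundedness of $\{y_n\}$, so we may take $y_n=w_n$. Since $1-(1-\alpha_n)^2e_n^2\ge c\alpha_n$, we obtain $c\|w_n-z\|^2\le2\tau_n$. Hence $w_n\to z$.

(b) In the same way, $1-(1-\alpha_n)k_n\ge c\alpha_n$ for large $n$, and $z_n$ exists. Pairing (5) with $J(z_n-z)$ gives
$$c\|z_n-z\|^2\le\langle x-z,J(z_n-z)\rangle.$$
So $\{z_n\}$ is bounded, and sufficiency follows from (17). Necessity follows from the continuity of $T$. □

For nonexpansive mappings the results take the following form.

**Theorem 15.** *Let the norm of $E$ be uniformly Gâteaux differentiable, $D$ locally weakly compact, and $T:D\to D$ nonexpansive.*

(a) *If the orbits of $T$ are bounded, then all minimal nonempty closed convex $T$-invariant subsets of $D$ have the same diameter.*

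(b) *For each $x\in D$, the curve (3) converges strongly as $t\to0$ if and only if $F(T)\ne\emptyset$. In that case its limit is $Qx$, and (4) converges strongly to $Qx$ under* (C1) *and* (C2) *alone.*

*Proof.* (a) Let $K$ be such a set. It is a $B$-set, so we can pick $y\in K\cap M$. Since $\varphi_y(Tw)\le\varphi_y(w)$, minimality gives $\varphi_y\equiv r(y)$ on $K$. By Lemma 6(c),
$$\|w-By\|^2\le r(y),\quad\forall w\in K.$$
In particular $K$ is weakly compact. Every point of a minimal weakly compact convex invariant set is diametral (see [11]). Applied to $By\in K$, this gives $(\operatorname{diam}K)^2\le r(y)$. The reverse inequality is clear, because the orbit of $y$ lies in $K$. Now apply Theorem 9.

(b) A limit of (3) is a fixed point. Conversely, let $F(T)\neq\emptyset$ and $z=Qx$. As in (15), $\|z_t-z\|^2\le\langle x-z,J(z_t-z)\rangle$. So $\{z_t\}$ is bounded and $\|z_t-Tz_t\|\to0$, and (17) gives $z_t\to z$. The last assertion is Theorem 13 with $\gamma_n=1$. □

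The hypothesis $F(T)\ne\emptyset$ cannot be omitted from Theorem 11, even for nonexpansive mappings on weakly compact sets. The example is a damped version of Alspach's mapping [1].

**Example 16.** *There is a Banach space with a uniformly Gâteaux differentiable norm in which a nonexpansive self-mapping of a nonempty weakly compact convex set has no fixed point.*

*The mapping.* Give $\Omega=\{-1,1\}^{\mathbb N}$ the uniform product measure, with coordinates $\omega_1,\omega_2,\dots$. Let
$$X=\Big\{h\in L_1(\Omega):\int h=0\Big\},\qquad C=\{u\in X:|u|\le1\}.$$
The set $C$ is convex and weakly compact. Let $(Uh)(\omega)=h(\omega_2,\omega_3,\dots)$, and let $P_m$ integrate out the first $m$ coordinates, with $P_0=I$. Then $P_{m+1}U=UP_m$, and $P_mh\to0$ in norm for $h\in X$. With $\lambda_j=\sqrt{j/(j+1)}$, define
$$G=\sum_{m\ge0}(\lambda_{m+1}-\lambda_m)P_m,\qquad\Lambda u=Uu+\omega_1(1-|Uu|),\qquad T=\Lambda G.$$
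Both $G$ and $\Lambda$ map $C$ into $C$.

For $j\ge1$, put $\Delta_j=P_{j-1}-P_j$. Then $\Delta_jG=\lambda_j\Delta_j$ and $\Delta_{j+1}\Lambda u=U\Delta_ju$. If $Tu=u$, it follows that
$$\|\Delta_ju\|_2^2=\|\Delta_1u\|_2^2/j.$$
The functions $\Delta_ju$ are orthogonal with sum $u\in L_2$, so $u=0$. But $T0=\omega_1\ne0$. Thus $T$ has no fixed point.

*The norm.* For $\theta\in L_\infty$ with $|\theta|\le1$, let $W_\theta h=(1+\omega_1U\theta)\,UGh$. Each $W_\theta$ is a linear contraction of $X$. For $u,v\in C$, we have $Tu-Tv=W_\theta(u-v)$, where $\theta$ is chosen so that $\theta\cdot(Gu-Gv)=|Gv|-|Gu|$.

If $P_nh=0$, then $\|W_\theta h\|_1\le\lambda_n\|h\|_1$ and $P_{n+1}W_\theta h=0$. Let $\mathcal W_i$ be the set of products of $i$ operators $W_\theta$, with $\mathcal W_0=\{I\}$. Then
$$\|Vh\|_1\le\sqrt{n/(n+i)}\,\|h\|_1\quad\text{if }V\in\mathcal W_i\text{ and }P_nh=0.$$
Choose a dense sequence $\{h_j\}$ in $X$ from $\bigcup_n\ker P_n$. For sufficiently small $\varepsilon_j>0$, the formula
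$$N(f)^4=\|f\|^4+\sum_j\varepsilon_j\sum_{i\ge0}\sup_{V\in\mathcal W_i}|f(Vh_j)|^4$$
defines an equivalent, weak\* lower semicontinuous norm on $X^*$. So $N$ is dual to an equivalent norm on $X$. Since $W_\theta\mathcal W_i\subset\mathcal W_{i+1}$, we have $N(W_\theta^*f)\le N(f)$. Hence $T$ is nonexpansive for the new norm.

Suppose that $N(f_n)=N(f_n')=1$ and $N(f_n+f_n')\to2$. Every summand of $N^4$ is convex, so the terms with $i=0$ force $(f_n-f_n')(h_j)\to0$ for each $j$. Thus $N$ is weak\* uniformly rotund. By [7, Theorem II.6.7], the new norm of $X$ is uniformly Gâteaux differentiable. □

**Remark 17.** Some hypothesis on the norm is needed. In the usual norm of $L_1(\Omega)$, Alspach's mapping $\Lambda$ is an isometry of the weakly compact set $\{u\in L_1:|u|\le1\}$, and it fixes the constants $\pm1$. The computation above, with $G$ replaced by $I$, shows that it has no fixed point in the invariant subset $C$. So (3) diverges for $x\in C$. Likewise, $-\Lambda$ has a periodic point but no fixed point.

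**Remark 18.** Condition (18) has the form used in [19]. It can be met for every asymptotically nonexpansive mapping and all $\beta_n$, for instance by
$$\alpha_n=\max\{1/(n+2),\,1-e_n^{-4}\}.$$
By contrast, the condition $\sum(e_n-1)<\infty$ of [5] forces all $k_j=1$, since $e_n-1\ge(k_j-1)/(n+1)$ for $n\ge j$. The convergence of (5), also assumed in [5], already fails for $T=-I$ on $\mathbb R$ with $x\ne0$, where Theorem 13 applies. On the other hand, we assume local weak compactness and (C1), which are not hypotheses of [5, Theorem 6].

**Remark 19.** For mappings with a fixed point, Theorems 13 and 14 remove uniform convexity from the results in (II). They also replace uniform smoothness or uniform normal structure in (III) by the hypotheses of Theorem 11. Theorem 15(b) removes the fixed point property from (I). For nonexpansive mappings in reflexive spaces, the convergence of (3) also follows from [15] and [21]. We do not decide whether asymptotically nonexpansive self-mappings of bounded closed convex sets in reflexive spaces always have fixed points.

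**Remark 20.** Constancy of an asymptotic radius on a *single* minimal set is classical; see [11] and, for asymptotically nonexpansive mappings, [13]. The stable sets in Corollary 12 and the computation behind (8) come from that line of work. The use of means to select a fixed point follows [16] and [21]. Estimating the difference of two terms of a sequence in two ways is familiar from proofs that uniformly smooth spaces have normal structure [22]. To our knowledge, Lemma 8 and the comparison of *different* minimal sets in Theorem 9 are new.
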